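# The Cost of the Sup-Norm Penalty in Regression with Grouped Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sup-norm group penalty is often used in place of the group lasso penalty because it keeps composite quantile regression (CQR) a linear program. This paper shows that it has a statistical cost that no choice of design can remove. Suppose that at most $g$ of $G$ groups of $d$ variables are relevant, and let $L=\log(eG/g)$. On suitable designs, the group lasso recovers every such coefficient vector from $O(g(d+L))$ noiseless observations. We prove that, on every design, the sup-norm penalty needs at least a constant times $gd\min\{g,\sqrt L\}$. We also construct designs on which $32g^2d$ observations suffice when $d$ is sufficiently large relative to $g$ and $G$. For such $d$ and $L\ge g^2$, the exact order is therefore $g^2d$, against $gd$ for the group lasso. Below the lower bound, sup-norm penalized CQR with weights of bounded ratio has unbounded worst-case error, however it is tuned. A related bound for least squares with normal errors applies at every sample size.

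**Keywords:** Composite quantile regression, factor selection, group lasso, lower bound, sup-norm.

## 1. Introduction

Consider the linear model with grouped predictors

$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon=\sum_{j=1}^G\mathbf X_{(j)}\boldsymbol\beta^*_{(j)}+\boldsymbol\varepsilon, \tag{1.1}$$

where $\mathbf y\in R^n$, each block $\mathbf X_{(j)}$ has $d$ columns, and at most $g$ of the vectors $\boldsymbol\beta^*_{(j)}$ are nonzero. Groups are commonly selected with a penalty

$$P_q(\boldsymbol\beta)=\sum_{j=1}^G\|\boldsymbol\beta_{(j)}\|_q. \tag{1.2}$$

The choice $q=2$ gives the group lasso (Yuan and Lin, 2006), and $q=\infty$ gives the sup-norm penalty (Turlach *et al.*, 2005). General $q$ was studied by Zhao *et al.* (2009).

Bang and Jhun (2013) combined the sup-norm penalty with the CQR loss (Zou and Yuan, 2008). Their estimator minimizes

$$\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\boldsymbol\beta)+\lambda\sum_{j=1}^Gw_j\|\boldsymbol\beta_{(j)}\|_\infty, \tag{1.3}$$

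where $\rho_\tau$ is the check function and the $w_j$ are weights. They proved an oracle property in fixed dimension. They noted that the $L_2$-norm could also be used, and chose the sup-norm because (1.3) is then a linear program.

In high dimensions the choice of norm matters. Write $L=\log(eG/g)$. The group lasso needs only $O(g(d+L))$ observations on suitable designs (Eldar and Mishali, 2009), whereas ignoring the groups leads to the order $gdL$. Replacing the product by a sum is the main theoretical benefit of grouping (Huang and Zhang, 2010; Lounici *et al.*, 2011).

For multiple-response regression with Gaussian designs, Negahban and Wainwright (2011) showed that the sup-norm penalty can be worse than the lasso. That leaves open whether the loss is due to the penalty or to a design that does not suit it. The lower bounds known to us for arbitrary designs come from packing arguments (Foucart *et al.*, 2010; Ayaz *et al.*, 2016). They have the additive order $g(d+L)$ and do not separate the two norms.

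We show that the loss is due to the penalty. To recover every vector with $g$ relevant groups, the sup-norm penalty needs at least a constant times $gd\min\{g,\sqrt L\}$ observations, whatever the design. When $d\ge L$, this exceeds the requirement of the group lasso by a factor that diverges as $g$ and $L$ both grow. A combinatorial construction shows that the order is exact when $L\ge g^2$ and $d$ is sufficiently large.

Section 2 states the bounds, and Section 3 gives their consequences for noisy regression. Section 4 constructs the designs. Section 5 describes what remains open, and Section 6 contains the proofs.

## 2. Sup-Norm Penalization under an Arbitrary Design

### 2.1. The number of observations needed

Throughout, $G\ge2$, $1\le g\le G$, and logarithms are natural. Let $\mathcal B_g$ be the set of vectors in $R^{Gd}$ with at most $g$ nonzero groups. For $A\subset\{1,\dots,G\}$, let $\mathbf v_A$ agree with $\mathbf v$ on the groups in $A$ and vanish elsewhere.

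We say that $P_q$ *recovers* $\mathcal B_g$ on $\mathbf X$ if every $\boldsymbol\beta^*\in\mathcal B_g$ solves

$$\min_{\boldsymbol\beta}P_q(\boldsymbol\beta)\quad\text{subject to}\quad\mathbf X\boldsymbol\beta=\mathbf X\boldsymbol\beta^*. \tag{2.1}$$

Let $n_q=n_q(g,d,G)$ be the least number of rows of a real matrix with this property. For $\kappa\ge1$ we use the following null space condition.

**Condition N$(q,\kappa)$.** If $\mathbf X\mathbf v=\mathbf 0$ and $|A|\le g$, then $P_q(\mathbf v_A)\le\kappa P_q(\mathbf v_{A^c})$.

As is well known, recovery is equivalent to N$(q,1)$. Necessity follows because $\mathbf v_A$ and $-\mathbf v_{A^c}$ have the same fit, and sufficiency follows from the triangle inequality. If the inequality is strict for all $\mathbf v\ne\mathbf 0$, the solution of (2.1) is unique.

### 2.2. Theoretical properties

The first theorem makes no assumption on the distribution, scaling or eigenvalues of the design.

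**Theorem 1. (Lower bound)** *There is a universal constant $c_0>0$ with the following property. Let $2<q\le\infty$ and $\theta=1-2/q$, and suppose that the $n\times Gd$ matrix $\mathbf X$ satisfies N$(q,\kappa)$. Then:*

*(a) $n\ge c_0\kappa^{-2}\,gd\,\min\{g^\theta,\ L^{\theta/(1+\theta)}\}$. In particular,*

$$n_\infty\ge c_0\,gd\,\min\{g,\sqrt L\}. \tag{2.2}$$

*(b) If $q=\infty$ and $g\ge2$, then also $n\ge c_0\kappa^{-2}\,gd\sqrt{L/\log(1+d)}$.*

When $d\ge L$ we have $n_2=O(gd)$. In this range, part (a) gives $n_q/n_2\to\infty$ as $g,L\to\infty$, for every fixed $q>2$.

**Theorem 2. (Upper bounds)**

*(a) For a universal constant $C$ and all $g,d,G$, we have $n_\infty\le CgdL$.*

*(b) Let $r=\lceil2\log G\rceil$. If $d\ge(8gr)^{8r}$, then $n_\infty\le32g^2d$.*

*Both bounds are attained by matrices of zeros and ones for which the solution of (2.1) is unique for every $\boldsymbol\beta^*\in\mathcal B_g$.*

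Combining the two theorems gives

$$c_0\,g^2d\le n_\infty\le32\,g^2d\qquad\text{if }L\ge g^2\text{ and }d\ge(8gr)^{8r}. \tag{2.3}$$

In this range the best possible sample size is quadratic in the number of relevant groups for the sup-norm, and linear for the group lasso. Some lower bound on $d$ is necessary in Theorem 2(b). By Theorem 1(b), its conclusion with $g\ge2$ forces $\log(1+d)$ to be at least a constant times $L/g^2$.

The proof of Theorem 1 constructs a null vector that is concentrated on few groups. We first find about $n/d$ reference groups such that many other groups have a well-scaled linear relation with them. We then keep the relations whose coefficients lie under one small envelope. Finally, we combine at most $g$ relations so that, in each reference coordinate, all but the largest terms nearly cancel. The sup-norm charges for the envelope only a bounded number of times, however many relations are used. The last step adapts the entropy method of discrepancy theory (Beck, 1981; Spencer, 1985).

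## 3. Consequences for Penalized Regression

**Theorem 3. (Penalized CQR)** *Let $\kappa\ge1$, and let $\mathbf X$ be any design with*

$$n<c_0(2\kappa)^{-2}gd\min\{g,\sqrt L\}.$$

*There is a nonzero $\boldsymbol\beta^0\in\mathcal B_g$ with the following property. For every $\boldsymbol\beta^*=a\boldsymbol\beta^0$ with $a>0$, every $\mathbf y$, every $\lambda>0$ and all weights $w_j\in[1,\kappa]$, each minimizer of (1.3) satisfies*

$$P_\infty(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\ge\frac{P_\infty(\boldsymbol\beta^*)}{4\kappa}. \tag{3.1}$$

The statement is deterministic. It holds for every error distribution, and $\lambda$ and the weights may depend on the data or on $\boldsymbol\beta^*$. The proof applies to any loss that depends on $\boldsymbol\beta$ only through $\mathbf X\boldsymbol\beta$, so changing or reweighting the quantile levels does not help.

For least squares, $n_\infty$ also controls the prediction error when observations are plentiful. Let $\hat{\boldsymbol\beta}_\lambda$ be any minimizer of $\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2+\lambda P_\infty(\boldsymbol\beta)$.

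**Theorem 4. (Prediction error)** *Let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I_n)$. For every $n$ and every fixed design $\mathbf X$, at least one of the following holds.*

*(a) There are $\boldsymbol\beta^0\in\mathcal B_g$ and $\eta>0$ such that $P_\infty(\hat{\boldsymbol\beta}_\lambda-a\boldsymbol\beta^0)\ge\eta a$ for all $a>0$, $\lambda>0$ and $\mathbf y$.*

*(b) The prediction error satisfies*

$$\sup_{\boldsymbol\beta^*\in\mathcal B_g}E\inf_{\lambda>0}\|\mathbf X(\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta^*)\|_2^2\ge\sigma^2\left\{\frac{n_\infty}2-2g\big(L+\log(2d)\big)-1\right\}. \tag{3.2}$$

If $d\ge L$, the two subtracted terms total at most $5gd$. If also $\min\{g,\sqrt L\}\ge20/c_0$, the right side of (3.2) is therefore at least

$$(c_0/4)\,\sigma^2gd\min\{g,\sqrt L\}.$$

For comparison, the group lasso attains the order $\sigma^2g(d+\log G)$ under a restricted eigenvalue condition (Lounici *et al.*, 2011).

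## 4. Two Designs

The following designs are used to prove Theorem 2. In both, the columns of a group are indicators of disjoint sets of rows. Each group can thus be read as the dummy variables of a categorical factor with a reference level.

### 4.1. Example 1

If $2g>G$, take $\mathbf X=I_{Gd}$. Otherwise we use the standard existence theorem for expanders (Foucart and Rauhut, 2013, Chapter 13). It gives a bipartite graph with $G$ left vertices of a common degree $D$ and at most $CgL$ right vertices, such that

$$|\Gamma(S)|\ge\tfrac78D|S|\quad\text{whenever }|S|\le2g. \tag{4.1}$$

Here $\Gamma(S)$ is the set of neighbors of a set $S$ of left vertices. Let $\mathbf B$ be the adjacency matrix, with columns indexed by the left vertices, and put $\mathbf X=\mathbf B\otimes I_d$. This is the vector-valued form of the construction of Berinde *et al.* (2008), and its analysis is the usual one.

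### 4.2. Example 2

This construction adapts the one used by Fischer *et al.* (2002) for graphs that are unions of many large induced matchings, known as Ruzsa–Szemerédi graphs.

By Hoeffding's inequality, a Hamming ball of radius $r$ contains at most a fraction $e^{-r/2}\le1/G$ of $\{0,1\}^{4r}$. We can therefore choose greedily $G$ words $\mathbf c_j$ at pairwise distances at least $r$. Put

$$\boldsymbol\alpha_j=(\mathbf c_j,\mathbf 1-\mathbf c_j)\in\{0,1\}^{8r},\qquad\bar{\boldsymbol\alpha}_j=\mathbf 1-\boldsymbol\alpha_j.$$

The product $\boldsymbol\alpha_k^T\bar{\boldsymbol\alpha}_j$ is the Hamming distance between $\mathbf c_k$ and $\mathbf c_j$. Hence

$$\boldsymbol\alpha_j^T\bar{\boldsymbol\alpha}_j=0,\qquad r\le\boldsymbol\alpha_k^T\bar{\boldsymbol\alpha}_j\le4r\quad(k\ne j). \tag{4.2}$$

Let $D=2g$ and $Q=4rD$. Index $n_0=Q^{8r}$ rows by $\mathbf z\in(\mathbb Z/Q\mathbb Z)^{8r}$, and define

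$$C_j=\{\mathbf z:\ \boldsymbol\alpha_j^T\mathbf z \bmod Q\in\{0,\dots,r-1\}\}.$$

This set has $n_0/(4D)$ elements and is invariant under $\mathbf z\mapsto\mathbf z+\bar{\boldsymbol\alpha}_j$. Each orbit of this map has length $Q$. Cut the orbits in $C_j$ into segments of $D$ consecutive points, and take the indicators of the segments as the columns of group $j$. Every group then has $d_0=n_0/(16g^2)$ columns.

For $d\ge d_0$, place $\lceil d/d_0\rceil$ copies of this matrix on disjoint sets of rows. Merge their $j$th groups for each $j$, and delete surplus columns. The resulting design has at most $2(d/d_0)n_0=32g^2d$ rows.

## 5. Concluding Remarks

We have shown that, for $d\ge L$ and large $g$ and $L$, no design allows the sup-norm penalty to recover all group-sparse vectors with as few observations as the group lasso. The same holds for every fixed $q>2$.

The order of $n_\infty$ is not determined in all regimes. In particular, when $g\ge L$ and $d\ge L$, our bounds are $gd\sqrt L$ and $gdL$, and we have not closed this gap. The constant $c_0$ given by the proof is small, so the results describe orders of growth and not practical sample sizes.

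The lower bounds concern the worst coefficient vector. They do not cover adaptive weights with an unrestricted ratio, and they do not conflict with the fixed-dimensional oracle property of Bang and Jhun (2013). They do apply when an unweighted sup-norm fit is used as the initial estimator in high dimensions.

## 6. Proofs of the Theorems

We write $H$ for Shannon entropy and $I$ for mutual information. For an integer-valued variable $Z$ and $h>0$, comparison with the distribution proportional to $e^{-h|z|}$ gives

$$H(Z)\le hE|Z|+\frac2{e^h-1}. \tag{6.1}$$

Using $e^h-1\ge h$ and optimizing over $h$, we obtain

$$H(Z)\le\sqrt{8E|Z|}. \tag{6.2}$$

**Proof of Theorem 1:**

By N$(q,\kappa)$, no nonzero null vector is supported on $g$ groups, so $n\ge gd$. Put

$$t=\lceil4n/d\rceil,\qquad m=t/g.$$

Then $m\ge4$ and $n\ge gdm/5$, so it suffices to bound $m$ from below.

If $g=1$ or $L<10$, the assertions follow from $m\ge4$. If $t>G/2$, they follow from $m>e^{L-1}/2\ge L/2$. We may therefore assume that $g\ge2$, $L\ge10$ and $t\le G/2$. Let $s=\lfloor g/2\rfloor$, so that $g/3\le s\le g/2$. We first prove (a).

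*Step 1: Reference groups.* For a set $U$ of $t+1$ groups, let $\mathbf X_U$ be the corresponding submatrix, and let $\Pi_U$ be the orthogonal projection onto its null space. Call $j\in U$ *good for $U$* if some diagonal entry of $\Pi_U$ in group $j$ is at least $1/2$.

A group that is not good contributes more than $d/2$ to

$$\operatorname{tr}(I-\Pi_U)=\operatorname{rank}\mathbf X_U\le n.$$

Thus at most $2n/d\le t/2$ groups in $U$ are not good. By averaging over the pairs $(U,j)$, there is a set $T$ of $t$ groups such that at least $(G-t)/2\ge G/4$ indices $j\notin T$ are good for $T\cup\{j\}$. Denote the set of these indices by $J_0$.

For $j\in J_0$, take a column of $\Pi_{T\cup\{j\}}$ in group $j$ whose diagonal entry is at least $1/2$, and extend it by zeros. This gives a vector $\mathbf v^j$ supported on $T\cup\{j\}$ with

$$\mathbf X\mathbf v^j=\mathbf 0,\qquad\|\mathbf v^j\|_2\le1,\qquad\|\mathbf v^j_{(j)}\|_\infty\ge\tfrac12. \tag{6.3}$$

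*Step 2: A common envelope.* Put $\delta^2=20/L$ and $\gamma_{jk}=\|\mathbf v^j_{(k)}\|_\infty$ for $k\in T$. Then $\sum_k\gamma_{jk}^2\le1$. Let $a_k=\delta\sqrt{\xi_k}$, where the $\xi_k$ are independent standard exponential variables. For each $j\in J_0$,

$$\Pr(a_k\ge\gamma_{jk}\text{ for all }k\in T)=\exp\Big(-\delta^{-2}\sum_k\gamma_{jk}^2\Big)\ge e^{-L/20}.$$

Given this event, the variables $\xi_k-\gamma_{jk}^2/\delta^2$ are again independent standard exponentials. By Markov's inequality, $\sum_ka_k^2\le1+2t\delta^2$ with conditional probability at least $1/2$.

Summing over $j$, we find deterministic numbers $a_k$ and a set $J\subset J_0$ with $|J|\ge(G/8)e^{-L/20}$ such that

$$\gamma_{jk}\le a_k\quad(j\in J,\ k\in T),\qquad\sum_{k\in T}a_k\le\sqrt t+\sqrt2\,t\delta. \tag{6.4}$$

The last bound uses the Cauchy–Schwarz inequality.

Choose disjoint sets $J_1,\dots,J_s\subset J$, each of size $M=\lfloor|J|/s\rfloor$. Since $G=ge^{L-1}$, we have $M\ge e^{0.95L}/(8e)$. As $L\ge10$, this gives

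$$\log M\ge L/2+2\log2. \tag{6.5}$$

*Step 3: An entropy bound.* Independently for $i=1,\dots,s$, draw $j_i$ uniformly from $J_i$ and an independent uniform sign $\sigma_i$. For each of the $td$ coordinates $\nu$ in the groups of $T$, define

$$\zeta_{i\nu}=\sigma_iv^{j_i}_\nu,\qquad V_\nu=\sum_{i=1}^sE\zeta_{i\nu}^2.$$

By (6.3), $\sum_\nu V_\nu\le s$. Let $i(\nu)$ be the first index maximizing $|\zeta_{i\nu}|$, and omit this term from the sum:

$$R_\nu=\sum_{i\ne i(\nu)}\zeta_{i\nu}.$$

The index $i(\nu)$ does not depend on the signs. Averaging over the signs first, we get

$$ER_\nu^4\le3E\Big(\sum_{i\ne i(\nu)}\zeta_{i\nu}^2\Big)^2\le3E\sum_{i\ne i'}\zeta_{i\nu}^2\zeta_{i'\nu}^2\le3V_\nu^2. \tag{6.6}$$

The second inequality holds because $\sum_{i'\ne i(\nu)}\zeta_{i'\nu}^2\le\sum_{i'\ne i}\zeta_{i'\nu}^2$ for every $i$. The third uses independence.

Let $Z_\nu$ be $R_\nu/\delta$ rounded toward zero, and let $\mathbf Z=(Z_\nu)$. Since $|Z_\nu|\le(R_\nu/\delta)^4$, it follows from (6.2) and (6.6) that

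$$H(\mathbf Z)\le\sum_\nu H(Z_\nu)\le\frac5{\delta^2}\sum_\nu V_\nu\le\frac{sL}4. \tag{6.7}$$

*Step 4: A concentrated null vector.* Given $\mathbf Z$, draw a conditionally independent copy $(j_i',\sigma_i')_{i\le s}$ of $(j_i,\sigma_i)_{i\le s}$. The $j_i$ are independent, so $\sum_iI(j_i;\mathbf Z)\le H(\mathbf Z)$. Fano's inequality, (6.5) and (6.7) give

$$\sum_{i=1}^s\Pr(j_i=j_i')\le\frac{H(\mathbf Z)+s\log2}{\log M}\le\frac s2. \tag{6.8}$$

Define

$$\mathbf v=\sum_{i=1}^s\big(\sigma_i\mathbf v^{j_i}-\sigma_i'\mathbf v^{j_i'}\big),\qquad A=\{j_i,j_i':i\le s\}.$$

Then $\mathbf X\mathbf v=\mathbf 0$, $|A|\le g$ and $\mathbf v_{A^c}=\mathbf v_T$.

If $j_i\ne j_i'$, each of these two groups receives a contribution from exactly one summand, because the sets $J_i$ are disjoint. By (6.3), each then has norm at least $1/2$. Hence (6.8) implies

$$EP_q(\mathbf v_A)\ge s/2. \tag{6.9}$$

Now let $\nu$ be a coordinate in a group $k\in T$. The two samples have the same $Z_\nu$, so their values of $R_\nu$ differ by less than $2\delta$. Each of the two omitted terms is at most $a_k$ in absolute value. By (6.4),

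$$P_\infty(\mathbf v_T)\le\sum_{k\in T}(2a_k+2\delta)\le2\sqrt t+5t\delta\le25g\mu,\qquad\mu=\max\Big\{\sqrt{\frac mg},\ \frac m{\sqrt L}\Big\}.$$

Each sample on its own has independent signs, so $E\|\mathbf v_T\|_2\le2\sqrt s$. Consequently,

$$EP_2(\mathbf v_T)\le2\sqrt{ts}\le25g\sqrt m.$$

The inequality $\|\mathbf x\|_q\le\|\mathbf x\|_\infty^\theta\|\mathbf x\|_2^{1-\theta}$ and Hölder's inequality give $P_q\le P_\infty^\theta P_2^{1-\theta}$. We apply N$(q,\kappa)$ to every realization of $\mathbf v$ and take expectations. By (6.9) and Jensen's inequality,

$$\frac g6\le\frac s2\le25\kappa g\,\mu^\theta m^{(1-\theta)/2}.$$

If $\mu=\sqrt{m/g}$, this yields $m\ge(150\kappa)^{-2}g^\theta$. If $\mu=m/\sqrt L$, it yields $m\ge(150\kappa)^{-2}L^{\theta/(1+\theta)}$. This proves (a).

For (b), use $J=J_0$ without an envelope, so that (6.5) still holds. Put $\delta=s/(8\kappa t)$, and let $Z_\nu$ be the full sum $\sum_i\zeta_{i\nu}/\delta$ rounded toward zero. Then $E|Z_\nu|\le V_\nu/\delta^2$. Taking $h=\log(1+d)$ in (6.1) and summing over the $td$ coordinates gives

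$$H(\mathbf Z)\le s\delta^{-2}\log(1+d)+2t. \tag{6.10}$$

Construct $\mathbf v$ as in Step 4. Now $P_\infty(\mathbf v_T)\le2t\delta=s/(4\kappa)$. If $H(\mathbf Z)\le sL/4$, then (6.9) would hold and contradict N$(\infty,\kappa)$. Therefore $H(\mathbf Z)>sL/4$. Using (6.10), $t/s\le3m$ and $m\ge4$, we obtain

$$L/4<576\kappa^2m^2\log(1+d)+6m\le580\kappa^2m^2\log(1+d).$$

This proves (b). $\square$

**Proof of Theorem 2:**

For (a), use Example 1. The case $2g>G$ is immediate. Otherwise, let $\mathbf X\mathbf v=\mathbf 0$ and order the groups so that $u_j=\|\mathbf v_{(j)}\|_\infty$ is nonincreasing. Divide them into consecutive blocks $A_0,A_1,\dots$ of size $g$, the last possibly smaller.

Applying (4.1) to the sets $\{1,\dots,j\}$ and summing by parts gives

$$\sum_{i\in\Gamma(A_0)}\max_{j\sim i}u_j\ge\frac78D\sum_{j\in A_0}u_j,$$

where $j\sim i$ denotes adjacency. At each right vertex $i$ we have $\sum_{j\sim i}\mathbf v_{(j)}=\mathbf 0$, and hence $2\max_{j\sim i}u_j\le\sum_{j\sim i}u_j$.

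For $k\ge1$, applying (4.1) to $A_0\cup A_k$ shows that at most $Dg/4$ edges join $A_k$ to $\Gamma(A_0)$. Also, $g\max_{j\in A_k}u_j\le\sum_{j\in A_{k-1}}u_j$. It follows that

$$\frac74D\sum_{j\in A_0}u_j\le D\sum_{j\in A_0}u_j+\frac D4P_\infty(\mathbf v).$$

Thus any $g$ groups carry at most one third of $P_\infty(\mathbf v)$, and N$(\infty,1)$ holds strictly.

For (b), use Example 2, which applies because $d_0\le Q^{8r}=(8gr)^{8r}\le d$. Let $k\ne j$. By (4.2), the values of $\boldsymbol\alpha_k^T\mathbf z$ at two points of a segment of group $j$ differ, modulo $Q$, by a number between $r$ and $4r(D-1)=Q-4r$. They cannot both belong to $\{0,\dots,r-1\}$.

Each segment of group $j$ therefore meets $C_k$ in at most one row, and that row belongs to at most one column of group $k$. This remains true after taking copies and deleting columns.

Let $\mathbf X\mathbf v=\mathbf 0$. Summing these equations over the segment of the $l$th column of group $j$ gives

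$$D|v_{jl}|\le\sum_{k\ne j}\|\mathbf v_{(k)}\|_\infty.$$

Hence $\|\mathbf v_{(j)}\|_\infty\le P_\infty(\mathbf v)/(2g+1)$ for every $j$. If $\mathbf v\ne\mathbf 0$, any $g$ groups carry less than half of $P_\infty(\mathbf v)$, so N$(\infty,1)$ again holds strictly. $\square$

**Proof of Theorem 3:**

By Theorem 1(a), N$(\infty,2\kappa)$ fails. Choose a null vector $\mathbf v$ and a set $A$ with $|A|\le g$ and $P_\infty(\mathbf v_A)>2\kappa P_\infty(\mathbf v_{A^c})$. Put $\boldsymbol\beta^0=\mathbf v_A$ and $\boldsymbol\Delta=\hat{\boldsymbol\beta}-a\boldsymbol\beta^0$.

The vectors $\hat{\boldsymbol\beta}=a\mathbf v_A+\boldsymbol\Delta$ and $\hat{\boldsymbol\beta}-a\mathbf v=\boldsymbol\Delta-a\mathbf v_{A^c}$ have the same loss. Since $\hat{\boldsymbol\beta}$ is a minimizer, its weighted penalty is no larger than that of the second vector. As $1\le w_j\le\kappa$, the triangle inequality gives

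$$aP_\infty(\mathbf v_A)-\kappa P_\infty(\boldsymbol\Delta)\le\kappa P_\infty(\boldsymbol\Delta)+\kappa aP_\infty(\mathbf v_{A^c}). \tag{6.11}$$

The last term is at most $aP_\infty(\mathbf v_A)/2$, and (3.1) follows. $\square$

**Proof of Theorem 4:**

If N$(\infty,1)$ fails, the argument for (6.11) with $\kappa=1$ gives (a). Assume that it holds. We first bound the prediction error by a Gaussian width, using a large-signal limit as in Oymak and Hassibi (2016) and Bellec (2018). We then show that small widths would allow the design to be compressed to fewer than $n_\infty$ rows.

Let $\mathcal S$ consist of the vectors with exactly $g$ nonzero entries, each equal to $\pm1$ and all in different groups. Then

$$\log|\mathcal S|\le g\big(L+\log(2d)\big).$$

For $\boldsymbol\beta\in\mathcal S$, put

$$\mathcal U_{\boldsymbol\beta}=\left\{\frac{\mathbf X\mathbf h}{\|\mathbf X\mathbf h\|_2}:P_\infty(\boldsymbol\beta+\mathbf h)<g\right\},\qquad W_{\boldsymbol\beta}=\frac1\sigma E\sup_{\mathbf u\in\mathcal U_{\boldsymbol\beta}}\boldsymbol\varepsilon^T\mathbf u.$$

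The denominators are nonzero because $\boldsymbol\beta$ solves (2.1).

Fix $\boldsymbol\varepsilon$ and $\boldsymbol\beta\in\mathcal S$, and take $\boldsymbol\beta^*=a\boldsymbol\beta$ for positive integers $a$. Suppose that

$$\ell=\liminf_{a\to\infty}\ \inf_{\lambda>0}\|\mathbf X(\hat{\boldsymbol\beta}_\lambda-a\boldsymbol\beta)\|_2$$

is finite. Along a subsequence, choose tuning parameters and minimizers $\hat{\boldsymbol\beta}$ such that $\mathbf e_a=\mathbf X(\hat{\boldsymbol\beta}-a\boldsymbol\beta)$ converges to a vector $\mathbf e$ of norm $\ell$.

Let $\mathbf X^+$ be the pseudoinverse. The vector $\hat{\boldsymbol\beta}-\mathbf X^+\mathbf e_a$ has the same fit as $a\boldsymbol\beta$, so recovery implies $P_\infty(\hat{\boldsymbol\beta})\ge ag-O(1)$. If $P_\infty(\boldsymbol\beta+\mathbf h)<g$, it follows that $P_\infty(a(\boldsymbol\beta+\mathbf h))\le P_\infty(\hat{\boldsymbol\beta})$ for large $a$.

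The vector $\hat{\boldsymbol\beta}$ minimizes the residual sum of squares over the convex set $\{P_\infty\le P_\infty(\hat{\boldsymbol\beta})\}$. Therefore

$$(\boldsymbol\varepsilon-\mathbf e_a)^T(a\mathbf X\mathbf h-\mathbf e_a)\le0.$$

Dividing by $a$ and passing to the limit gives $\boldsymbol\varepsilon^T\mathbf X\mathbf h\le\ell\|\mathbf X\mathbf h\|_2$. Thus $\ell\ge\sup_{\mathbf u\in\mathcal U_{\boldsymbol\beta}}\boldsymbol\varepsilon^T\mathbf u$, which also holds if $\ell=\infty$. By Fatou's lemma and Jensen's inequality, the left side of (3.2) is at least $\sigma^2W^2$, where $W=\max_{\boldsymbol\beta\in\mathcal S}W_{\boldsymbol\beta}$.

We now use the escape theorem of Gordon (1988); see also Foucart and Rauhut (2013, Chapter 9). Let $\Phi$ be an $N\times n$ matrix of independent standard normal entries, and let $\mathcal U$ be a subset of the unit sphere with Gaussian width at most $W<\sqrt{N-1}$. The theorem implies

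$$\Pr(\ker\Phi\cap\mathcal U\ne\emptyset)\le\exp\{-(\sqrt{N-1}-W)^2/2\}.$$

Take $N=\lfloor(W+\sqrt{2\log|\mathcal S|})^2\rfloor+2$. By a union bound, some $\Phi$ has a null space that misses every $\mathcal U_{\boldsymbol\beta}$. Each $\boldsymbol\beta\in\mathcal S$ then solves (2.1) for the design $\Phi\mathbf X$.

This implies N$(\infty,1)$ for $\Phi\mathbf X$. Indeed, let $\Phi\mathbf X\mathbf v=\mathbf 0$; it suffices to consider $|A|=g$. In each group of $A$, select a coordinate at which $|\mathbf v|$ is largest. Let $\boldsymbol\beta\in\mathcal S$ be supported on these coordinates, with signs opposite to those of $\mathbf v$. For small $u>0$,

$$g\le P_\infty(\boldsymbol\beta+u\mathbf v)=g-uP_\infty(\mathbf v_A)+uP_\infty(\mathbf v_{A^c}),$$

which is the required inequality. Consequently,

$$n_\infty\le N\le2W^2+4\log|\mathcal S|+2,$$

and (3.2) follows. $\square$

## References

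Ayaz, U., Dirksen, S. and Rauhut, H. (2016). Uniform recovery of fusion frame structured sparse signals, *Applied and Computational Harmonic Analysis*, **41**, 341–361.

Bang, S. and Jhun, M. (2013). Two-stage penalized composite quantile regression with grouped variables, *Communications for Statistical Applications and Methods*, **20**, 259–270.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp, *Combinatorica*, **1**, 319–325.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery, *Proceedings of the 46th Allerton Conference*, 798–805.

Eldar, Y. C. and Mishali, M. (2009). Robust recovery of signals from a structured union of subspaces, *IEEE Transactions on Information Theory*, **55**, 5302–5316.

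Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains, *Proceedings of the 34th ACM Symposium on Theory of Computing*, 474–483.

Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *Journal of Complexity*, **26**, 629–640.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $R^n$, *Lecture Notes in Mathematics*, **1317**, 84–106.

Huang, J. and Zhang, T. (2010). The benefit of group sparsity, *The Annals of Statistics*, **38**, 1978–2004.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity, *The Annals of Statistics*, **39**, 2164–2204.

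Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization, *IEEE Transactions on Information Theory*, **57**, 3841–3863.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising, *Foundations of Computational Mathematics*, **16**, 965–1029.

Spencer, J. (1985). Six standard deviations suffice, *Transactions of the American Mathematical Society*, **289**, 679–706.

Turlach, B. A., Venables, W. N. and Wright, S. J. (2005). Simultaneous variable selection, *Technometrics*, **47**, 349–363.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables, *Journal of the Royal Statistical Society, Series B*, **68**, 49–67.

Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection, *The Annals of Statistics*, **37**, 3468–3497.

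Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory, *The Annals of Statistics*, **36**, 1108–1126.
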